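\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{booktabs}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{\textbf{When the Web Holds Back\\ \large A Cubic Law of Dilution under Generative Extraction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A generative search engine (GSE) reads what publishers write and reuses it to answer later queries. Publishers can defend themselves by releasing what they know slowly, adding noise to it, and fitting each page to the user who asks. We determine how much these defenses can earn, and what they cost the corpus.

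We model content as knowledge of a state with $n$ possible values, and queries as independent, identically distributed decision problems with losses in $[0,1]$. The engine answers every query from all earlier pages, and a visit pays the value it adds to this answer. We prove a cubic law: every strategy that earns $R$ leaves users with an avoidable loss of at least $(R/(C_0n^2))^3-1$. The constant $C_0$ is absolute, so the law holds for every query distribution and every audience size. General regret bounds give only a quadratic law.

For one binary fact with a uniform prior and uniform decision thresholds, we find the best constant in the cubic law. In this case, we also prove that an audience of $T$ users is worth at best $\frac34T^{1/3}+O(1)$ classical visits, and that revenue maximization drives the quality of the corpus to $27/40$ of its full value as $T$ grows. Finally, we extend the law to partial extraction and delayed crawling, and identify the order of the referral floor that restores quality.
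\end{abstract}

\section{Introduction}\label{sec:intro}

Classical search pays a publisher each time its content is useful, because each use is a visit. A generative search engine (GSE) needs to read the content only once. It can then serve every later user without sending anyone to the source. Peyronnet \cite{peyronnet2026} calls this capture {\em extraction}, and shows how it erodes the crawlable corpus through three channels: quality falls (dilution), renewal loses its funding (depletion), and content becomes more perishable (decay).

In that model, an open publisher loses a given fraction of its revenue, and the shift toward perishable content is assumed. What the publisher writes is left out. This invites an objection. The engine knows only what has been published, so a publisher that keeps something in reserve still has something to sell. It can replace its article by an interactive tool, tell each user just enough to change one decision, and stay ahead of the engine for a long time. We ask whether the open web can fund itself in this way, and what such a web would be worth.

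We study a piece of knowledge that has $n$ possible values and is needed by $T$ users on average. The users bring independent, identically distributed decision problems, with losses in $[0,1]$. The engine reads every page, and a visit pays the value it adds to the direct answer. Let $R$ be the revenue of the publishers, and $L$ the loss that users suffer because the pages say less than the publishers know.

Our main contribution is to prove that, when the engine answers every query from an up-to-date corpus, every publishing strategy satisfies
\begin{equation*}
R \;\leq\; C_0\, n^2\,(1+L)^{1/3},
\end{equation*}
with an absolute constant $C_0$. A publisher that tells everything earns a bounded amount, however large its audience. A publisher that earns more must destroy value, and for fixed $n$ the value destroyed grows at least as the cube of the revenue. The other two channels follow. Content that broke even with $k$ readers now needs at least of order $k^3$. Long-lived content cannot be funded if its cost grows faster than the cube root of its lifetime.

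The exponent cannot be improved. We solve the case of one binary fact, with a uniform prior and uniform decision thresholds. There the law reads $L+R\geq c_*R^3$, with best constant $c_*=\bigl(16/(3\pi-6)\bigr)^2\approx 21.8$. A fact needed by a million users earns at most the price of about $75$ classical visits. To approach the maximal revenue with a large audience, the publishers must withhold a share of the value of the fact that tends to $13/40$.

After the related work (Section~\ref{sec:related}), Section~\ref{sec:model} sets up the model. Section~\ref{sec:dilution} proves the cubic law, and Sections~\ref{sec:depletion} and~\ref{sec:decay} draw its consequences for renewal and lifetime. Section~\ref{sec:critical} contains the exact solution and the critical referral floor. Section~\ref{sec:mechanisms} returns to the survival mechanisms.

\section{Related work}\label{sec:related}

We group the earlier work by topic.

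\medskip
\emph{\bf The crawlable commons.} Our starting point is \cite{peyronnet2026}, from which we take the three channels, the renewal equation and the list of mechanisms. The loss of traffic caused by direct answers is measured in \cite{khosravi2026}. Markets that pay for content instead of visits are studied in \cite{archer2026,dai2026,mobius2026}. We bound what publishers can achieve without such a market.

\medskip
\emph{\bf Selling information that leaks.} The difficulty of selling what buyers can pass on goes back to Arrow \cite{arrow1962}, and resale is analyzed in \cite{ali2020}. A seller may add noise when its information leaks through prices \cite{admati1986}, and may gain from gradual disclosure \cite{horner2016}. In a recent model where buyers learn from one another's investments, noise does not help the seller \cite{social2026}. It helps in ours, because each page can be fitted to a different decision.

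\medskip
\emph{\bf Martingales of beliefs.} We describe disclosure by the beliefs it induces, as in \cite{aumann1995,kamenica2011}. The total variation of these beliefs over $T$ steps is at most of order $\sqrt T$, and this order is attained \cite{mertens1977,neyman2013}. The formal diffusion limit of our binary example maximizes a power of the volatility of a martingale. Problems of that kind are solved in continuous time in \cite{backhoff2024}. Our solution works directly in discrete time.

\medskip
\emph{\bf Learning from an expert's actions.} In online inverse linear optimization, a learner imitates an expert whose objective it does not know \cite{barmann2017}. Our $R$ corresponds to the regret against the expert, and our $L$ to the expert's own suboptimality. For arbitrary sequences of problems, Sakaue, Tsuchiya, Bao and Oki \cite{sakaue2025} prove a regret of order $n\ln T+\sqrt{Ln\ln T}$, and Sakaue \cite{sakaue2026} gives a bound free of the horizon. These results are the closest to our main theorem. For fixed $n$ they give $R=O(1+\sqrt L)$, and the square root is unavoidable at their level of generality (Remark~\ref{rem:iid}).

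\medskip
\emph{\bf Methods and building blocks.} Lemma~\ref{lem:entropy} is a standard entropy estimate, in the spirit of \cite{neyman2013}. Lemma~\ref{lem:smooth} uses the log-Laplace transform of a convex body \cite{bubeck2015} and the shrinking argument of \cite{blum1999}. Lemma~\ref{lem:isolated} is a bound on total sensitivity, in the spirit of \cite{langberg2010}, and rests on a classical rank inequality \cite{alon2009}.

\medskip
Our contribution is the passage from the square to the cube for every fixed query distribution, uniformly in the horizon, together with the exact solution of the binary case.

\section{The disclosure model}\label{sec:model}

We follow one piece of knowledge from its production to its expiry.

\subsection{Agents}

The knowledge is a state $\theta\in\{1,\dots,n\}$, $n\geq2$, with prior distribution $p_0$. There are three types of agents.

\begin{itemize}
\item Users arrive one at a time, each with a {\em query}. A query is a finite nonempty set $q\subset[0,1]^n$ of actions, where $a_i$ is the loss of action $a$ in state $i$. Losses are counted from the best action, so $\min_{a\in q}a_i=0$ for every $i$. A user with belief $p$ has the expected loss
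\begin{equation*}
\Lambda_q(p):=\min_{a\in q}\,a\cdot p.
\end{equation*}
\item Publishers know $\theta$. When query $q_t$ arrives, they release a {\em page} $m_t$. It may depend in any way on $\theta$, on $q_t$, on the past and on private randomness, and it may be empty. A {\em strategy} is a rule for producing the pages. We only count the total revenue of the publishers, so they may compete or collude.
\item A GSE gives each user a direct answer, which is a best action given the earlier pages.
\end{itemize}

\begin{assumption}[queries]\label{ass:queries}
Each $q_t$ has the same distribution $\mu$, and is independent of $(\theta,q_1,m_1,\dots,q_{t-1},m_{t-1})$. After each query, the knowledge expires with probability $1/T$, independently of everything else, where $T>1$.
\end{assumption}

We call $T$ the {\em audience} and write $\beta:=1-1/T$. At a fixed rate of queries, $T$ is also the mean lifetime of the content. There is no regularity condition on $\mu$ and no bound on the number of actions.

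\subsection{State variable}

Let $\mathcal F_t$ be generated by the first $t$ queries and pages. The state of the corpus is the conditional distribution $p_t$ of $\theta$ given $\mathcal F_t$. By Assumption~\ref{ass:queries},
\begin{equation}\label{eq:martingale}
\E[\,p_t\mid\mathcal F_{t-1},q_t\,]=p_{t-1}.
\end{equation}

\begin{assumption}[open pages and paid visits]\label{ass:open}
The engine reads every page, and answers $q_t$ with an action that is optimal at $p_{t-1}$. A user who visits acts on $p_t$ instead. The visit pays the publishers the expected reduction in this user's loss.
\end{assumption}

The engine thus interprets pages correctly, as it does in an equilibrium. The payment is the most a user would accept before seeing the page. Advertising obeys the same bound up to a factor: if a visit earns $r$ and costs the user $d>0$ in time, users visit only when they expect to gain at least $d$, so the revenue is at most $r/d$ times ours. Pages that no engine can read, and payments for future reuse, are outside the assumption. Section~\ref{sec:depletion} adds partial extraction and delayed crawling, and Section~\ref{sec:mechanisms} adds royalties.

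\subsection{Revenue, loss and quality}

Let $\Lambda(p):=\int\Lambda_q(p)\,d\mu(q)$. The value of the knowledge to one user is $v:=\Lambda(p_0)\leq1$, which we take positive. It is the price of a classical visit to a page that discloses $\theta$. The {\em revenue} and the {\em avoidable loss} of a strategy are
\begin{equation}
R:=\sum_{t\geq1}\beta^{t-1}\,\E\bigl[\Lambda_{q_t}(p_{t-1})-\Lambda_{q_t}(p_t)\bigr],
\qquad
L:=\sum_{t\geq1}\beta^{t-1}\,\E\,\Lambda_{q_t}(p_t).
\end{equation}
Each $\Lambda_q$ is concave. By \eqref{eq:martingale}, every term of $R$ is therefore nonnegative, and
\begin{equation}\label{eq:Lbar}
\bar L:=L+R=\sum_{t\geq1}\beta^{t-1}\,\E\,\Lambda(p_{t-1})\;\leq\; vT.
\end{equation}
The {\em quality} of the corpus is $Q:=1-L/(vT)$, the share of the value of the knowledge that reaches users. {\em Full disclosure} publishes $\theta$ on the first page. It gives $Q=1$ and $R=v$.

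\section{First channel: dilution}\label{sec:dilution}

In \cite{peyronnet2026}, quality falls because the best publishers leave. Here it falls because those who stay say less. If all users had the same query, this would be useless: the sum defining $R$ would telescope to at most $v$. With diverse queries, a page can change the decision of the current user while teaching the engine little about the others. Theorem~\ref{thm:cubic} measures how far this goes.

\subsection{The cost of changing an answer}

We need three lemmas. The first says that a large change of answer consumes entropy. We write $\KL$ for the Kullback--Leibler divergence.

\begin{lemma}[large changes]\label{lem:entropy}
Let $a\in q$ be optimal at $p$, let $b\in q$ be optimal at $p'$, and put $y:=(a-b)\cdot(p'-p)$. Then $0\leq(a-b)\cdot p'\leq y$ and $b\cdot p\leq\Lambda_q(p)+y$. For every $\eta\in(0,1/2]$,
\begin{equation}\label{eq:entropy}
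y\;\leq\;\frac2\eta\,\KL(p'\|p)+4\eta\,\Lambda_q(p).
\end{equation}
\end{lemma}

\begin{proof}
The number $y$ is the sum of $(a-b)\cdot p'$ and $(b-a)\cdot p$, which are both nonnegative. This gives the first claims. Let $w:=a-b$. Since $w_i^2\leq a_i+b_i$, we have $\sum_ip_iw_i^2\leq2\Lambda_q(p)+y$. Gibbs' variational inequality and the bound $\exp(x)\leq1+x+x^2$ on $[-1,1]$ give
\begin{equation*}
\eta\,w\cdot p'\;\leq\;\KL(p'\|p)+\ln\sum_ip_i\exp(\eta w_i)\;\leq\;\KL(p'\|p)+\eta\,w\cdot p+\eta^2\bigl(2\Lambda_q(p)+y\bigr).
\end{equation*}
Hence $(1-\eta)y\leq\KL(p'\|p)/\eta+2\eta\Lambda_q(p)$, and $1-\eta\geq1/2$.
\end{proof}

A small change can only switch between nearly tied actions. Fix a belief $p$ and a scale $s\in(0,1]$. Call $a\in q$ {\em $s$-optimal} if $a\cdot p\leq\Lambda_q(p)+s$, and define a seminorm on $\mathbb R^n$ by
\begin{equation}\label{eq:seminorm}
\|w\|_{q,p,s}:=\max\bigl\{|(a-b)\cdot w| \;:\; a,b\in q\text{ are $s$-optimal at }p\bigr\}.
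\end{equation}
The second lemma builds a smooth version of the loss that is curved in every direction that separates nearly tied actions. Let $Y$ be uniform on the convex hull of $q$, for the Lebesgue measure of its affine hull, and set
\begin{equation*}
\Phi_q^s(p):=-s\ln\E\exp(-Y\cdot p/s).
\end{equation*}

\begin{lemma}[smoothed loss]\label{lem:smooth}
We have $0\leq\Phi_q^s(p)\leq\Lambda_q(p)+ns\ln(3/s)$. The gradient of $\Phi_q^s$ lies in $[0,1]^n$, and for all beliefs $p$ and $p'$,
\begin{equation}\label{eq:curvature}
\Phi_q^s(p)+\nabla\Phi_q^s(p)\cdot(p'-p)-\Phi_q^s(p')\;\geq\;\frac{s}{648\,n^2}\,\min\Bigl(\Bigl\|\frac{p'-p}{s}\Bigr\|_{q,p,s}^2,\,1\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The function is nonnegative because $Y\cdot p\geq0$. Shrink the hull by the factor $s$ toward an optimal action. The image has probability at least $s^n$, and $Y\cdot p\leq\Lambda_q(p)+s$ on it. Hence $\Phi_q^s(p)\leq\Lambda_q(p)+s+ns\ln(1/s)$, which gives the upper bound.

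Let $\tilde\E$ be the expectation when $Y$ has a density proportional to $\exp(-x\cdot p/s)$ on the hull. Then $\nabla\Phi_q^s(p)=\tilde\E Y\in[0,1]^n$. Put $w:=(p'-p)/s$, $Z(x):=-(x-\tilde\E Y)\cdot w$ and $\psi(z):=\exp(z)-1-z$. Since $\tilde\E Z(Y)=0$, the left side of \eqref{eq:curvature} equals
\begin{equation*}
s\ln\tilde\E\exp Z(Y)=s\ln\bigl(1+\tilde\E\,\psi(Z(Y))\bigr).
\end{equation*}

Let $\gamma:=1/(n+1)$. For an $s$-optimal action $a$, the map $h_a(x):=(1-\gamma)x+\gamma a$ sends the hull into itself. Its Jacobian is at least $(1-\gamma)^n\geq1/3$. It raises $x\cdot p$ by at most $\gamma s$, so the density at $h_a(x)$ is at least half the density at $x$. A change of variables gives $\tilde\E F(Y)\geq\frac16\tilde\E F(h_a(Y))$ for every $F\geq0$.

Take $a$ and $b$ that attain \eqref{eq:seminorm}. The values $Z(h_a(x))$ and $Z(h_b(x))$ differ by $\gamma\|w\|_{q,p,s}$, so one of them has at least half this absolute value. Since $\psi(z)\geq\frac13\min(z^2,1)$,
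\begin{equation*}
2\,\tilde\E\,\psi(Z(Y))\;\geq\;\tfrac16\,\tilde\E\bigl[\psi(Z(h_a(Y)))+\psi(Z(h_b(Y)))\bigr]\;\geq\;\frac{\gamma^2}{72}\min\bigl(\|w\|_{q,p,s}^2,1\bigr).
\end{equation*}
We conclude with $\ln(1+x)\geq x/2$ on $[0,1]$ and $\gamma\geq2/(3n)$.
\end{proof}

The third lemma says that few queries can be served without also helping the others.

\begin{lemma}[isolated queries]\label{lem:isolated}
Let $\nu$ be a probability measure on queries and $(\|\cdot\|_q)$ a measurable family of seminorms on $\mathbb R^n$. Put $\Gamma(w):=\int\min(\|w\|_q^2,1)\,d\nu(q)$. For $\varepsilon>0$, call $q$ {\em $\varepsilon$-isolated} if some $w$ satisfies $\|w\|_q>1$ and $\Gamma(w)<\varepsilon$. The set $I$ of these queries has $\nu(I)\leq8n\varepsilon$.
\end{lemma}

\begin{proof}
Both conditions are open in $w$, so the witness can be taken rational. Hence $I$ is measurable, and a witness can be chosen measurably. Suppose that $\nu(I)>8n\varepsilon$. Draw $q^1,\dots,q^{4n}$ independently from $\nu(\cdot\mid I)$, with witnesses $w^1,\dots,w^{4n}$. For $i\neq j$, the expectation of $\min(\|w^i\|_{q^j}^2,1)$ is at most $\varepsilon/\nu(I)<1/(8n)$.

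Call $i$ good if $\sum_{j\neq i}\min(\|w^i\|_{q^j}^2,1)<1$. No term of such a sum is truncated. By Markov's inequality, each index is good with probability more than $1/2$. We can therefore fix a draw with $g>2n$ good indices.

For each $j$, choose a linear form $\varphi_j$ with $|\varphi_j|\leq\|\cdot\|_{q^j}$ and $\varphi_j(w^j)=1$. The $g\times g$ matrix $A=(\varphi_j(w^i))$ over the good indices has rank at most $n$, trace $g$, and squared Frobenius norm at most $2g$. The inequality $(\operatorname{tr}A)^2\leq\operatorname{rank}(A)\,\|A\|_F^2$ gives $g\leq2n$, a contradiction.
\end{proof}

\subsection{The cubic law}

\begin{theorem}[cubic law of dilution]\label{thm:cubic}
There is an absolute constant $C_0\geq1$ with the following property. Under Assumptions~\ref{ass:queries} and~\ref{ass:open}, for every prior on $n$ states, every query distribution, every audience and every strategy,
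\begin{equation}
R\;\leq\;C_0\,n^2\,(1+L)^{1/3}.
\end{equation}
\end{theorem}

\begin{proof}
Throughout, $C$ is an absolute constant whose value may change. Let $a_t$ be the direct answer to $q_t$, let $b_t\in q_t$ be optimal at $p_t$, and put $y_t:=(a_t-b_t)\cdot(p_t-p_{t-1})$. By \eqref{eq:martingale}, $\E[a_t\cdot p_t]=\E\Lambda_{q_t}(p_{t-1})$. The revenue of step $t$ is thus $\E[(a_t-b_t)\cdot p_t]$, and Lemma~\ref{lem:entropy} gives
\begin{equation*}
R\leq\sum_t\beta^{t-1}\,\E y_t.
\end{equation*}

We first treat the large steps. The sum $\sum_t\E\,\KL(p_t\|p_{t-1})$ is the expected decrease in entropy, so it is at most $\ln n$. Summing \eqref{eq:entropy} with $\eta=1/8$ gives $R\leq16\ln n+\bar L/2$. Since $\bar L=L+R$,
\begin{equation}\label{eq:LbarL}
\bar L\leq2L+32\ln n.
\end{equation}
Fix $\sigma\in(0,1]$ and call step $t$ {\em large} if $y_t>\sigma\Lambda_{q_t}(p_{t-1})$. For a large step, \eqref{eq:entropy} with $\eta=\sigma/8$ gives $y_t\leq32\,\KL(p_t\|p_{t-1})/\sigma$. The large steps contribute at most $32\ln n/\sigma$.

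Every other step with $y_t>0$ has a unique {\em type} $(i,j)$, a pair of nonnegative integers defined by
\begin{equation*}
\frac\ell2<\Lambda_{q_t}(p_{t-1})\leq\ell,\qquad \frac s2<y_t\leq s,\qquad\text{where }\ell:=2^{-i},\quad s:=\sigma2^{-i-j}.
\end{equation*}

We then cut time into epochs, separately for each $i$. Put $\delta:=\ell/(10n)$. Call two beliefs $p$ and $p^*$ {\em close} if the ratio $(p(x)+\delta)/(p^*(x)+\delta)$ lies in $[1/2,2]$ for every state $x$. The relation is symmetric, and it implies
\begin{equation}\label{eq:close}
\Lambda_q(p)\leq2\Lambda_q(p^*)+\ell/10\qquad\text{for every }q.
\end{equation}
Let $t_0:=0$, and let $t_{k+1}$ be the first time after $t_k$ at which the belief is not close to $p_{t_k}$. Epoch $k$ consists of the steps $t_k<t\leq t_{k+1}$. Whether step $t$ belongs to it is known at time $t-1$, and if so $p_{t-1}$ is close to $p_{t_k}$.

There are few epochs. The convex function $F(p):=-\sum_x\ln(p(x)+\delta)$ varies by at most $n\ln(1+1/\delta)$. Its excess over its tangent at $p^*$ is $\sum_x(r_x-1-\ln r_x)$, where the $r_x$ are the ratios above. This excess is at least $1/6$ when $p$ is not close to $p^*$. Optional stopping for the bounded martingale $(p_t)$, with $p_\infty$ its limit, gives $\E F(p_{t_{k+1}})-\E F(p_{t_k})\geq\frac16\Prob(t_{k+1}<\infty)$. Hence
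\begin{equation}\label{eq:epochs}
\sum_{k\geq0}\Prob(t_k<\infty)\;\leq\;1+6n\ln(1+1/\delta)\;\leq\;C(i+1)\,n\ln n.
\end{equation}

To a step $t$ of epoch $k$ we attach the class of queries
\begin{equation*}
\mathcal C_{i,t}:=\{q:\ \ell/5\leq\Lambda_q(p_{t_k})\leq3\ell\},
\end{equation*}
which is constant during the epoch. By \eqref{eq:close}, it contains every $q$ with $\ell/2<\Lambda_q(p_{t-1})\leq\ell$, and each of its members has $\Lambda_q(p_{t-1})\geq\ell/20$. For a given $q$, the levels $\ell\leq20\Lambda_q(p_{t-1})$ sum to at most $40\Lambda_q(p_{t-1})$. Therefore
\begin{equation}\label{eq:classes}
\sum_{i\geq0}2^{-i}\mu(\mathcal C_{i,t})\leq40\,\Lambda(p_{t-1}).
\end{equation}

We now bound the steps of type $(i,j)$. An epoch whose class has measure zero almost surely contains no such step, and we ignore it. In any other epoch, let $\nu$ be $\mu$ conditioned on the class, let $\Psi:=\int\Phi_q^s\,d\nu(q)$, and put
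\begin{equation*}
B_t:=\Psi(p_{t-1})+\nabla\Psi(p_{t-1})\cdot(p_t-p_{t-1})-\Psi(p_t)\;\geq\;0.
\end{equation*}
The middle term has conditional mean zero, and the other two telescope within an epoch. The function $\Psi$ is nonnegative. Since $s\ln(3/s)$ increases on $(0,1]$, Lemma~\ref{lem:smooth} bounds its value at the start of the epoch by $3\ell+n\ell\ln(3/\ell)\leq Cn(i+1)2^{-i}$. With \eqref{eq:epochs}, this gives
\begin{equation}\label{eq:budget}
\sum_t\E B_t\leq C(i+1)^2\,2^{-i}\,n^2\ln n.
\end{equation}

Fix $\varepsilon>0$ and let $\varepsilon_j:=2^{j/2}\varepsilon$. At step $t$, apply Lemma~\ref{lem:isolated} to $\nu$ and the seminorms $\|\cdot\|_{q,p_{t-1},s}$. These are known at time $t-1$, and $q_t$ is independent of $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the probability that $q_t$ is an $\varepsilon_j$-isolated member of the class is therefore at most $8n\varepsilon_j\,\mu(\mathcal C_{i,t})$.

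Suppose that step $t$ has type $(i,j)$ and that $q_t$ is not $\varepsilon_j$-isolated. By Lemma~\ref{lem:entropy}, both $a_t$ and $b_t$ are $s$-optimal at $p_{t-1}$. The vector $w:=2(p_t-p_{t-1})/s$ thus has $\|w\|_{q_t,p_{t-1},s}\geq2y_t/s>1$. It follows that $\Gamma(w)\geq\varepsilon_j$, so $\Gamma(w/2)\geq\varepsilon_j/4$. Integrating \eqref{eq:curvature} against $\nu$ gives $y_t\leq s\leq Cn^2B_t/\varepsilon_j$. By \eqref{eq:budget}, the steps of type $(i,j)$, isolated or not, contribute at most
\begin{equation*}
2^{-j/2}\Bigl[\,C(i+1)^2\,2^{-i}\,\frac{n^4\ln n}{\varepsilon}+8n\varepsilon\sigma\sum_t\beta^{t-1}\,2^{-i}\,\E\mu(\mathcal C_{i,t})\Bigr].
\end{equation*}

Finally, we sum over $i$ and $j$ and add the large steps. By \eqref{eq:classes}, \eqref{eq:Lbar} and \eqref{eq:LbarL},
\begin{equation*}
R\;\leq\;C\ln n\,\Bigl[\frac1\sigma+\frac{n^4}{\varepsilon}+n\varepsilon\sigma(1+L)\Bigr].
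\end{equation*}
The choice $\sigma:=\bigl(n^5(1+L)\bigr)^{-1/3}$ and $\varepsilon:=n^4\sigma$ makes the three terms equal. We obtain $R\leq Cn^{5/3}\ln n\,(1+L)^{1/3}$, which implies the statement.
\end{proof}

\begin{remark}[many pieces of knowledge]\label{rem:many}
We do not claim that the dependence on $n$ is optimal. It concerns one piece of knowledge, not the whole corpus. Suppose that each query concerns one of $k$ pieces, possibly correlated, each with $n$ values. Apply the theorem to each piece, replacing the queries on the others by the trivial query $\{0\}$ and counting them as part of the page. By concavity, the totals satisfy $R\leq C_0n^2k^{2/3}(k+L)^{1/3}$.
\end{remark}

\subsection{Interpretation}

The exponent has a simple reading. Pages that move the belief by $s$ exhaust the knowledge after about $1/s^2$ sales. Each earns about $s$, so the revenue is about $1/s$. But such a page only helps a user who is within $s$ of indifference, typically one user in $1/s$. While the publishers wait for their customers, about $1/s^3$ users receive a poor answer. Theorem~\ref{thm:cubic} says that, for fixed $n$, no query distribution and no strategy offers a better order of exchange.

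The audience does not appear in the bound. More users raise the ceiling on revenue only if more of them are badly served.

\section{Second channel: depletion}\label{sec:depletion}

We now restore the extraction rate of \cite{peyronnet2026} and add a crawl lag. Each query receives a direct answer with probability $e\in[0,1]$, according to an independent public coin that we count as part of the page. The answer is based on $p_{t-1-\tau}$, where $\tau\geq0$ is an integer and $p_t:=p_0$ for $t<0$. The other users are referred to the source knowing only the prior. A visit still brings the user to the belief $p_t$ and pays the value it adds. We write $\Pi$ for the resulting revenue, and keep the definitions of $R$, $L$ and $Q$.

\begin{proposition}[revenue under partial extraction]\label{prop:revenue}
Let $\bar e:=e\,\beta^\tau$ be the effective extraction rate. Every strategy satisfies
\begin{equation}\label{eq:Pi}
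\Pi\;=\;(1-\bar e)\,Q\,vT+\bar e\,R\;\leq\;(1-\bar e)\,Q\,vT+\bar e\,C_0n^2\bigl(1+(1-Q)\,vT\bigr)^{1/3}.
\end{equation}
\end{proposition}

\begin{proof}
Shifting the index in \eqref{eq:Lbar} gives $\sum_t\beta^{t-1}\E\Lambda(p_{t-1-\tau})=(1-\beta^\tau)vT+\beta^\tau\bar L$. The total loss of the users before their visits is therefore $(1-\bar e)vT+\bar e\bar L$. Their total loss after the visits is $L$. The difference is $(1-\bar e)(vT-L)+\bar eR$, and Theorem~\ref{thm:cubic} bounds $R$.
\end{proof}

The first term of \eqref{eq:Pi} has the form postulated in \cite{peyronnet2026}: the share left by the engine, times quality. The second term is all that adaptation can add.

\begin{assumption}[funded renewal]\label{ass:renewal}
The corpus holds $N(t)$ pieces of knowledge, which expire at rate $\lambda>0$ and cost $c>0$ each to produce. Each brings $\lambda\Pi$ per unit of time, and this revenue is reinvested with the logistic saturation of \cite{peyronnet2026}:
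\begin{equation}
\dot N=\frac{\lambda\Pi}{c}\,N\Bigl(1-\frac NK\Bigr)-\lambda N,\qquad 0<N(0)<K.
\end{equation}
\end{assumption}

If $\Pi>c$, the volume converges to $K(1-c/\Pi)$ and we say that the corpus survives. Otherwise it converges to zero.

\begin{corollary}[the break-even audience is cubed]\label{cor:breakeven}
Under Assumption~\ref{ass:renewal}:
\begin{itemize}
\item[(a)] if $\bar e=0$, the corpus survives at quality $1$ under full disclosure as soon as $vT>c$;
\item[(b)] if $\bar e=1$, every strategy under which it survives has $vT\geq L>\bigl(c/(C_0n^2)\bigr)^3-1$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $\Pi=vT$. In (b), $c<\Pi=R$, and we apply Theorem~\ref{thm:cubic} and \eqref{eq:Lbar}.
\end{proof}

\section{Third channel: decay}\label{sec:decay}

With a positive crawl lag, the effective rate $\bar e=e(1-1/T)^\tau$ increases with $T$. Durable content is more exposed, because a larger part of its life comes after the crawl. To see the effect on production, fix the rate of queries and let content of lifetime $T$ cost $c(T)$.

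\begin{proposition}[ceiling on lifetime]\label{prop:decay}
Assume that $c(T)/T$ is nonincreasing and that $c(T)/T^{1/3}\to\infty$.
\begin{itemize}
\item[(a)] If $e=0$, the best return $\Pi/c(T)$ is nondecreasing in $T$.
\item[(b)] If $e=1$ and the lag $\tau$ is fixed, there is a finite lifetime beyond which no strategy covers the cost.
\item[(c)] If $e=1$, $\tau=0$ and $c(T)=c_1+c_2T$, with $c_1,c_2>0$ and $c_1^2c_2\geq2C_0^3n^6$, then $\Pi\leq c(T)$ for every lifetime and every strategy.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The best return is $vT/c(T)$. (b) Since $(1-\beta^\tau)T\leq\tau$ and $1+vT\leq2T$, \eqref{eq:Pi} gives $\Pi\leq v\tau+C_0n^2(2T)^{1/3}$, which is $o(c(T))$. (c) Compare the same bound with $c_1+c_2T\geq(c_1^2c_2T)^{1/3}$.
\end{proof}

Classical search rewards the longest lifetime available, and full extraction caps it. In case (c) the corpus goes extinct whatever lifetime is chosen, although classical search funds long-lived content whenever $c_2<v$.

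\section{The critical regime}\label{sec:critical}

The results so far are upper bounds. We now solve one case exactly. This shows that the cubic law is attained, and that revenue maximization does produce the dilution it allows.

\subsection{A single fact}

In the {\em single-fact model}, $\theta\in\{0,1\}$ with equal probabilities, and a belief is the probability $p$ that $\theta=1$. Each user decides whether to pay a cost $q$, uniform on $[0,1]$, for a good worth $\theta$. Then
\begin{equation*}
\Lambda_q(p)=\min\bigl(q(1-p),(1-q)p\bigr)=(1-q)p-(p-q)_+,\qquad\Lambda(p)=\tfrac12\,p(1-p),\qquad v=\tfrac18.
\end{equation*}
A page replaces $p$ by a random belief $p'\in[0,1]$ of mean $p$, and earns $\E(p'-q)_+-(p-q)_+$. Conversely, every such $p'$ with finitely many values is induced by some page \cite{aumann1995,kamenica2011}.

\begin{remark}[the role of independent queries]\label{rem:iid}
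If the thresholds could follow the corpus, with $q_t=p_{t-1}$, step $t$ would earn $\frac12\E|p_t-p_{t-1}|$. A random walk with steps of order $T^{-1/2}$ would then earn an amount of order $\sqrt T$, with $L\leq T$. Theorem~\ref{thm:cubic} is thus false for arbitrary query sequences.
\end{remark}

\subsection{The value of one page}

Call {\em profile} an even, Lipschitz probability density $f$ on $\mathbb R$ whose support is a compact interval, on which it is concave. Let $P$ be its distribution function and $U(p):=-\int_0^pP^{-1}(x)\,dx$. The function $U$ is concave, vanishes at $0$ and $1$, and is maximal at $1/2$. For $M>0$, we use $MU(p)$ as a price for the knowledge still in reserve. The average surplus of the best page at this price is
\begin{equation}\label{eq:G}
G(p):=\int_0^1\max_{p':\,\E p'=p}\E\bigl[(p'-q)_+-(p-q)_++MU(p')-MU(p)\bigr]\,dq.
\end{equation}

\begin{lemma}[one page]\label{lem:page}
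The maximum in \eqref{eq:G} is attained by a belief $p'$ with at most two values. For $z$ in the support of $f$ and $p=P(z)$,
\begin{equation}\label{eq:Gformula}
G(p)=\iint_{\substack{x,x'\geq0\\x+x'\leq1}}\Bigl[p-P\Bigl(z-\frac xM\Bigr)\Bigr]\Bigl[P\Bigl(z+\frac{x'}M\Bigr)-p\Bigr]\,dx\,dx'\;\leq\;\frac{f(z)^2}{24M^2}.
\end{equation}
As $M\to\infty$, $G(p)=f(z)^2/(24M^2)+O(M^{-3})$, uniformly in $p$.
\end{lemma}

\begin{proof}
We first prove the formula. For real $u$, let
\begin{equation*}
D(u):=\max_{p'\in[0,1]}\bigl[(u+Mz)(p'-p)+MU(p')-MU(p)\bigr].
\end{equation*}
The unique maximizer is $P(z+u/M)$, so $D(0)=0$ and $D'(u)=P(z+u/M)-p$. For $x\in[0,1]$, put $X(x):=D(-x)$ and $Y(x):=D(1-x)$. The function $X$ is nondecreasing with $X(0)=0$, and $Y$ is nonincreasing with $Y(1)=0$. Adding the centered term $(Mz-x)(p'-p)$, and separating the cases $p'\leq q$ and $p'>q$, we get
\begin{equation}\label{eq:dual}
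\E\bigl[(p'-q)_++MU(p')-MU(p)\bigr]\leq\max\bigl(X(x),\,Y(x)+p-q\bigr).
\end{equation}

The two terms of the maximum are equal at
\begin{equation*}
q(x):=p+Y(x)-X(x)=\int_{-x}^{1-x}P(z+u/M)\,du,
\end{equation*}
which is continuous and nonincreasing in $x$. Both $p$ and $q(x)$ lie between $P(z-x/M)$ and $P(z+(1-x)/M)$. For $q=q(x)$, the belief $p'$ of mean $p$ supported on these two points achieves equality in \eqref{eq:dual}. The integrand of \eqref{eq:G} is then $X-(X-Y)_+=\min(X,Y)$. For $q\geq q(0)$ or $q\leq q(1)$, \eqref{eq:dual} with $x=0$ or $x=1$ shows that the integrand is zero, and $p'=p$ attains it. Hence
\begin{equation*}
G(p)=\int_0^1\min(X,Y)\,(X'-Y')\,dx=\int_0^1X'Y\,dx.
\end{equation*}
For the last equality, split the interval at a point where $X=Y$, and integrate $XY'$ by parts on the left part: the boundary terms cancel. Substituting $X'$ and $Y$ gives the double integral.

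We then prove the upper bound. The formula is even in $z$ and vanishes at the ends of the support, so we may take $z\leq0$ with $f(z)>0$. By concavity there is $\kappa\geq0$ such that, for all $w\geq0$,
\begin{equation*}
f(z+w/M)\leq f(z)(1+\kappa w),\qquad f(z-w/M)\leq f(z)(1-\kappa w)_+.
\end{equation*}
Let $w_0:=\min(1,1/\kappa)$. Inserting these bounds and integrating in $x'$, then in $x$, gives
\begin{equation*}
\frac{24M^2\,G(p)}{f(z)^2}\leq\int_0^{w_0}(1-\kappa w)\bigl[4(1-w)^3+\kappa(1-w)^4\bigr]dw.
\end{equation*}
The integrand is at most the derivative of $-(1-\kappa w)(1-w)^4$, so the integral is at most $1$.

Finally, since $f$ is Lipschitz, the two brackets in \eqref{eq:Gformula} equal $f(z)x/M$ and $f(z)x'/M$ up to $O(M^{-2})$. The integral of $xx'$ over the triangle is $1/24$, which gives the expansion.
\end{proof}

The {\em greedy strategy} for $(f,M)$ uses the maximizer of \eqref{eq:G} at every step. It publishes nothing unless the user is close to indifference, and otherwise gives a noisy yes or no.

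\subsection{Exact revenue and quality}

\begin{theorem}[the single fact]\label{thm:exact}
In the single-fact model, under Assumptions~\ref{ass:queries} and~\ref{ass:open}:
\begin{itemize}
\item[(a)] every strategy, for every audience, satisfies
\begin{equation}
L+R\;\geq\;c_*R^3,\qquad c_*:=\Bigl(\frac{16}{3(\pi-2)}\Bigr)^2,
\end{equation}
and there are audiences and strategies with $R\to\infty$ and $L/R^3\to c_*$;
\item[(b)] every strategy has $R\leq\frac3{32}T^{1/3}(1+1/T)$, and some strategy has $R\geq\frac3{32}T^{1/3}-O(1)$;
\item[(c)] if $T\to\infty$ and the strategies satisfy $R/T^{1/3}\to3/32$, then $Q\to27/40$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a profile and $M>0$, and let $W_t:=M\,\E U(p_t)$. This sequence is nonnegative and nonincreasing, so $\Delta:=\sum_t\beta^{t-1}(W_{t-1}-W_t)$ lies in $[0,W_0]$. By \eqref{eq:G}, the revenue of step $t$ is at most $W_{t-1}-W_t+\E G(p_{t-1})$. Summing gives
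\begin{equation}\label{eq:sum1}
R\leq\Delta+\sum_t\beta^{t-1}\,\E G(p_{t-1}).
\end{equation}
Since $\sum_t\beta^{t-1}(W_{t-1}-\beta W_t)=W_0$, we can rewrite this as
\begin{equation}\label{eq:sum2}
R\leq MU(\tfrac12)+\frac\Delta T+\sum_t\beta^{t-1}\,\E\Bigl[G(p_{t-1})-\frac MT\,U(p_{t-1})\Bigr].
\end{equation}
Both are equalities for the greedy strategy. The elementary identities used below are checked in Appendix~\ref{sec:appendix}.

(a) Take $f(z)=\frac12\cos z$ on $[-\pi/2,\pi/2]$. Then $f(z)^2=2\Lambda(p)$ and $U(\frac12)=(\pi-2)/4$. Lemma~\ref{lem:page} and \eqref{eq:sum1} give, for every $M>0$,
\begin{equation}\label{eq:frontier}
R\leq\frac{(\pi-2)M}{4}+\frac{\bar L}{12M^2}.
\end{equation}
The minimum of the right side over $M$ is $(\bar L/c_*)^{1/3}$. This proves the inequality.

For sharpness, first set $\beta=1$ and let $M$ be large. Follow the greedy strategy until the first time $S$ with $p_S(1-p_S)\leq M^{-1/2}$, and disclose $\theta$ on the next page. Before $S$, Lemma~\ref{lem:page} gives $G\geq(1-o(1))\Lambda/(12M^2)$, where $o(1)$ refers to $M\to\infty$. Let $R_k$ and $\bar L_k$ be the contributions of the steps $t\leq\min(S,k)$. The one-step relations hold conditionally on the past, so they can be summed up to this stopping time:
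\begin{equation*}
MU(\tfrac12)-M\,\E U(p_{\min(S,k)})+(1-o(1))\frac{\bar L_k}{12M^2}\;\leq\;R_k\;\leq\;2MU(\tfrac12)+\frac{\bar L_k}{48M^2}.
\end{equation*}
The upper bound is \eqref{eq:frontier} with $2M$ in place of $M$. As $U$ is maximal at $1/2$, the two bounds keep $\bar L_k$ bounded in $k$. Each step up to $S$ adds at least $M^{-1/2}/2$ to it, so $\E S<\infty$. Moreover $U(p_S)\leq\pi M^{-1/2}$, because $|U'|\leq\pi/2$. Letting $k\to\infty$,
\begin{equation*}
R_\infty\geq(1-o(1))\Bigl[\frac{(\pi-2)M}{4}+\frac{\bar L_\infty}{12M^2}\Bigr]\geq(1-o(1))\bigl(\bar L_\infty/c_*\bigr)^{1/3}.
\end{equation*}
The last page adds at most $1/8$ to $R$ and to $\bar L$. Hence $R\to\infty$ and $L/R^3\to c_*$ as $M\to\infty$. For each $M$, the values at $\beta=1$ are the limits of the values as $T\to\infty$, by monotone convergence. It remains to take $T$ large enough for each $M$.

(b) Take $f(z)=\frac34(1-z^2)$ on $[-1,1]$ and $M=T^{1/3}/2$. Then $f(z)^2=3U(p)$, $U(\frac12)=3/16$ and $1/(24M^2)=M/(3T)$. By Lemma~\ref{lem:page}, the bracket in \eqref{eq:sum2} lies between $-O(1/T)$ and $0$. The weights $\beta^{t-1}$ sum to $T$, and $MU(\frac12)=\frac3{32}T^{1/3}$. This gives the upper bound for every strategy, and the lower bound for the greedy one.

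(c) We keep $f$, $U$ and $M$ from (b), and perturb the price. Define, at $p=P(z)$,
\begin{equation*}
V(p):=\frac{12(1-z^2)^2+(1-z^2)^3}{320},\qquad h(p):=\frac{9-3z^2}{40}.
\end{equation*}
Then $V''=hU''$ and $V+2hU=\Lambda$. For $|\alpha|$ small, $U_\alpha:=U+\alpha V$ is the function attached to a profile, whose value at the point corresponding to $p$ is $f(z)/(1+\alpha h)$. By Lemma~\ref{lem:page}, the associated surplus satisfies
\begin{equation*}
G_\alpha\leq\frac MT\,\frac{U}{(1+\alpha h)^2}\leq\frac MT\bigl(U-2\alpha hU+C\alpha^2\bigr)=\frac MT\bigl(U_\alpha-\alpha\Lambda+C\alpha^2\bigr),
\end{equation*}
with $C$ absolute. We insert this in \eqref{eq:sum2} and divide by $M$. Since $V(\frac12)=13/320$,
\begin{equation*}
\frac RM\leq\frac3{16}+\alpha\Bigl(\frac{13}{320}-\frac{\bar L}T\Bigr)+C\alpha^2+O(1/T).
\end{equation*}
The left side tends to $3/16$. Every limit point $x$ of $\bar L/T$ therefore satisfies $\alpha(x-13/320)\leq C\alpha^2$ for all small $\alpha$ of both signs, so $x=13/320$. As $R/T\to0$ and $v=1/8$, we get $1-Q\to13/40$.
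\end{proof}

A classical visit is worth $1/8$, so the revenue in (b) is that of $\frac34T^{1/3}$ visits. A fact that costs $k$ classical visits now breaks even at an audience asymptotic to $\frac{64}{27}k^3$. Part (c) covers every nearly optimal strategy: as the audience grows, the publishers destroy $32.5\%$ of the value of what they know in order to collect a vanishing share of it.

\subsection{The critical referral floor}

Referred users pay for quality, so they give the publishers a reason to disclose. The cubic law says how many of them are needed.

\begin{theorem}[critical floor]\label{thm:floor}
Consider the revenue $\Pi$ of Proposition~\ref{prop:revenue}, with an effective rate $\bar e$ that may depend on $T$.
\begin{itemize}
\item[(a)] If $\bar e<1$, every strategy that earns at least as much as full disclosure has
\begin{equation*}
L\leq\sqrt2\,\Bigl(\frac{C_0n^2}{1-\bar e}\Bigr)^{3/2}.
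\end{equation*}
For a fixed prior and query distribution, such strategies have $Q\to1$ when $(1-\bar e)T^{2/3}\to\infty$.
\item[(b)] In the single-fact model, if $T\to\infty$ and $(1-\bar e)T^{2/3}\to0$, then all strategies whose revenue is within $o(T^{1/3})$ of the supremum have $Q\to27/40$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Full disclosure earns at least $(1-\bar e)vT$. By \eqref{eq:Pi}, a strategy that does as well has $(1-\bar e)L\leq R$. If $L\geq1$, Theorem~\ref{thm:cubic} gives $(1-\bar e)L\leq C_0n^2(2L)^{1/3}$, which is the bound. If $L<1$, the bound is trivial. The limit follows from $1-Q=L/(vT)$.

(b) By \eqref{eq:Pi}, $\Pi-R=(1-\bar e)(vT-\bar L)$, which is $o(T^{1/3})$ uniformly over strategies. Theorem~\ref{thm:exact}~(b) then gives $R/T^{1/3}\to3/32$, and Theorem~\ref{thm:exact}~(c) applies.
\end{proof}

Quality and volume thus have different critical points. Any share $1-\bar e$ much larger than $T^{-2/3}$ removes the incentive to dilute. Funding a piece whose cost is much larger than $T^{1/3}$ takes a share of about $c/(vT)$, by \eqref{eq:Pi}.

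\section{Survival mechanisms of the ecosystem}\label{sec:mechanisms}

A mechanism can act on either term of \eqref{eq:Pi}. We use the labels of \cite{peyronnet2026} where they apply.

\subsection{Mechanisms bounded by the cubic law}

\paragraph{Partial pages and interactive tools.} Teasers written by the publisher, staged releases and personalized answers are all strategies in our sense. If the engine reads their output, Theorem~\ref{thm:cubic} applies to them. It also applies when all publishers coordinate what they disclose.

\paragraph{Prices per request.} Our publishers already collect the full value of each visit. Paid crawling (M3) therefore adds nothing when the buyer values the page only for the query at hand. It can do more only if the price reflects future reuse.

\subsection{Mechanisms that lower the effective rate}

\paragraph{The referral floor.} M1 lowers $e$. Any fixed floor restores a revenue proportional to the audience, and by Theorem~\ref{thm:floor} it keeps the loss from dilution bounded.

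\paragraph{The embargo.} Delaying the use of new pages raises $\tau$. A fixed delay adds at most $v\tau$ to the revenue, so its benefit is significant mainly for short-lived content. To protect a fixed share of the value, the delay must be proportional to the lifetime.

\paragraph{Royalties on reuse.} Direct answers deliver the value $\bar e\,(vT-\bar L)$. Suppose that a fraction $\rho$ of it is paid to the publishers, as attribution (M5) would allow. Since $\Pi=R+(1-\bar e)(vT-\bar L)$, this replaces $\bar e$ by $(1-\rho)\bar e$ in Proposition~\ref{prop:revenue} and Theorem~\ref{thm:floor}. A royalty gives publishers the same incentives as a floor, and users keep their direct answers.

\medskip
Table~\ref{tab:mechanisms} compares these mechanisms.

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
\toprule
Mechanism & Acts on & Order of the best revenue & Limit of quality \\
\midrule
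Partial pages, prices per request & $R$ & $T^{1/3}$ & $27/40$ \\
Fixed embargo & $\tau$ & $T^{1/3}$ & $27/40$ \\
Fixed referral floor & $e$ & $T$ & $1$ \\
Fixed royalty rate & $\rho$ & $T$ & $1$ \\
\bottomrule
\end{tabular}
\caption{Each mechanism added alone to full extraction, in the single-fact model with revenue-maximizing publishers, as $T\to\infty$.}\label{tab:mechanisms}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Publishers can stay ahead of an engine that reads them, but at a steep price. For knowledge with finitely many values, independent and identically distributed queries, and payments limited to what a visit adds, the value they must withhold grows at least as the cube of what they earn. Under full extraction, costly open content is therefore diluted or unfunded, and a fixed crawl lag mainly helps content that expires quickly.

For a single fact the law is exact, and revenue maximization withholds close to a third of the value. A referral floor or a royalty of any fixed size removes this loss of quality for large audiences. The optimal dependence on the number of states remains open, as does the exact constant beyond the single fact.

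\appendix
\section{Explicit computations}\label{sec:appendix}

This appendix checks the identities used in the proof of Theorem~\ref{thm:exact}. In each case $p=P(z)$, so that $dp/dz=f(z)$ and $U'(p)=-z$.

\paragraph{The cosine profile.} Here $p=(1+\sin z)/2$, so $2\Lambda(p)=p(1-p)=\frac14\cos^2z=f(z)^2$. Also $U(\frac12)=\frac12\int_0^{\pi/2}z\cos z\,dz=(\pi-2)/4$. For $A,B>0$, the minimum of $AM+B/M^2$ is $3(A^2B/4)^{1/3}$. With $A=(\pi-2)/4$ and $B=\bar L/12$, its cube is $9(\pi-2)^2\bar L/256=\bar L/c_*$.

\paragraph{The parabolic profile.} Write $y:=1-z^2$, so that $f=\frac34y$. Then $p=(1+z)^2(2-z)/4$ and $1-p=(1-z)^2(2+z)/4$, which gives $\Lambda=(3y^2+y^3)/32$. Integrating $dU/dz=-\frac34zy$ gives $U=\frac3{16}y^2$. Hence $f^2=3U$ and $U(\frac12)=3/16$.

\paragraph{The perturbation.} For $V=(12y^2+y^3)/320$, dividing $dV/dz$ by $f$ gives $V'(p)=-(9z-z^3)/40$. Hence $V''/U''=(9-3z^2)/40=h$, and
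\begin{equation*}
V+2hU=\frac{12y^2+y^3}{320}+\frac{18y^2+9y^3}{320}=\frac{3y^2+y^3}{32}=\Lambda.
\end{equation*}
For $|\alpha|$ small, $\zeta:=-U_\alpha'(p)=z+\alpha(9z-z^3)/40$ is an odd, smooth and strictly increasing function of $z\in[-1,1]$. As a function of $\zeta$, the belief $p$ has the derivative $f_\alpha=f/(1+\alpha h)$. This density is even, smooth on its support, and zero at both ends. Its second derivative in $\zeta$ tends uniformly to $f''=-3/2$ as $\alpha\to0$, so it is concave for $|\alpha|$ small. It is therefore a profile, and $U_\alpha$ is the function attached to it because $U_\alpha(0)=0$.

\end{document}
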